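# Superiorization: An approximation algorithm with an exactly known price

Claude

*Autonomous unpublished manuscript*

**Purpose**: To determine how far the output of a superiorized algorithm can be from the constrained optimum when the data are noisy, and whether superiorization can be provably faster than maximum a posteriori probability (MAP) methods.

**Methods**: The perturbations are proximal steps of summable, slowly decreasing size. A run stops at the first steered point whose proximity value is at most $\varepsilon$. The *price* of superiorization is the least $\kappa$ such that, in the limit of slow decrease and for every convex criterion with bounded level sets, this output is as good as the best point whose proximity value is at most $\varepsilon/\kappa$.

**Results**: The worst-case price of a projection method, over all convex constraints whether consistent or not, is determined exactly. It is the secant of the operator angle of a matrix that records how the projections are combined. For unrelaxed methods with $s$ sequential stages it lies between $1/\sin\frac{\pi}{2s}$ and $1/\sin\frac{\pi}{2s+1}$. In a polynomial model of tomography with $2^p$ efficiently ordered views, and with proximity measured by distance, the price of the algebraic reconstruction technique (ART) is at most $2/\sqrt3$. With full sampling, superiorized ART reaches a given accuracy in a number of sweeps independent of the number of views. Standard MAP iterations do not.

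**Conclusions**: Superiorization with proximal steps has a sharp guarantee relative to exact constrained minimization, even when the underlying algorithm minimizes no function.

## I. INTRODUCTION

Superiorization inserts small steps that reduce a criterion $\phi$ between the iterations of an algorithm that seeks compatibility with constraints. Herman, Garduño, Davidi and Censor [1] formulated it for noisy data, where the run is stopped once a proximity function falls to a tolerance $\varepsilon$. They proved that the inserted steps do not destroy compatibility. Two matters were left open in [1, Subsection II F]. The first is whether $\phi$ at the output is close to its minimum over the compatible points. The second is how the method compares with MAP methods in quality and speed.

Most later theory compares a superiorized run with the unperturbed run. It includes strict Fejér monotonicity [2], an analysis by concentration of measure [3], a condition under which superiorization fails [4], and sufficient conditions for success that in general cannot be checked during the run [5]. Gibali and Haltmeier [6] proved a regularization property of the superiorized Landweber method. Helou, Zibetti and Miqueles [7] proposed superiorization as a way of approaching the optimal trade-off between fit and criterion, and the experiments of [8] support this view. None of these works bounds the gap between the stopped output and that trade-off.

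Exact minimization is available with nonsummable steps or vanishing relaxation [9, 10]. Also, if the underlying algorithm is a gradient method, proximal superiorization is forward-backward splitting with a decreasing penalty; see [8] and the continuation method of [11]. For sequential methods with fixed relaxation there is no such interpretation. Baillon, Combettes and Cominetti [12] proved that the limit cycles of periodic projections onto three or more sets are not characterized by minimizing any one function.

We show that an approximate variational principle survives, and we find its best constant. The output for tolerance $\varepsilon$ is as good as the exact constrained minimizer for tolerance $\varepsilon/\kappa$, where $\kappa$ is computed from the structure of the algorithm. It does not depend on the criterion, the noise, the dimension or the conditioning of the problem. This is the main result. We also bound the number of iterations and give a tomographic setting in which superiorization is faster than standard MAP iterations by an unbounded factor.

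Section II develops the theory and Section III applies it to tomography. Section IV discusses the scope of the results. The formal statements and proofs are in the Appendix.

## II. THE PRICE OF SUPERIORIZATION

### A. Algorithms, proximity functions and criteria

We fix a problem and omit it from the notation. An *algorithm* is an operator $\mathbf P:\mathbb R^J\to\mathbb R^J$. We assume that it has a fixed point and is *averaged*: for some $\nu>0$ and all $x,x'$,

$$\|\mathbf Px-\mathbf Px'\|^2\le\|x-x'\|^2-\nu\|(x-\mathbf Px)-(x'-\mathbf Px')\|^2. \tag{1}$$

Projections onto closed convex sets, relaxed by a parameter in $(0,2)$, are averaged. So are compositions and convex combinations of averaged operators [13].

A *proximity function* is a continuous $\mathcal Pr:\mathbb R^J\to\mathbb R_+$, and $x$ is *$\varepsilon$-compatible* if $\mathcal Pr(x)\le\varepsilon$. We call $\varepsilon$ *admissible* if $\mathcal Pr<\varepsilon$ at every fixed point of $\mathbf P$.

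A *criterion* is a convex $\phi:\mathbb R^J\to\mathbb R$ with bounded sublevel sets. Examples are norms, Gaussian penalties, and total variation with the jumps across the image border included. The exact trade-off is

$$\phi^*(\eta)=\min\{\phi(z):\mathcal Pr(z)\le\eta\}, \tag{2}$$

with the value $+\infty$ if the set is empty.

### B. The superiorized version and its output

Let $\mathbf S_\tau x$ be the minimizer of $\tau\phi(y)+\frac12\|y-x\|^2$. Given $x^0$, $\tau_0>0$ and $0<a<1$, set

$$\tau_k=\tau_0a^k,\qquad y^k=\mathbf S_{\tau_k}x^k,\qquad x^{k+1}=\mathbf Py^k. \tag{3}$$

Proximal perturbations of this kind are used in [7, 8]. The proof of Theorem 1 gives a constant $\Lambda$ with $\|y^k-x^k\|\le\Lambda\tau_k$. Since $\phi(y^k)\le\phi(x^k)$, the vector $(y^k-x^k)/(\Lambda\tau_k)$ is nonascending in the sense of [1]. Thus (3) is an instance of the scheme of [1], with one steering step per iteration and the summable step sizes $\Lambda\tau_k$.

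The *output* $y_\varepsilon$ is the first $\varepsilon$-compatible $y^k$. In [1] it is taken from the $x^k$ instead. This change is necessary for a general guarantee: ART applied to the system $x=b$ gives $x^k=b$ for all $k\ge1$, whatever steering is used.

The *slow limit* is the limit $\tau_0\to\infty$, $(1-a)\tau_0\to0$, with $x^0$ fixed. The *price* of the pair $(\mathbf P,\mathcal Pr)$ is the infimum of the $\kappa\ge1$ such that

$$\limsup\phi(y_\varepsilon)\le\phi^*(\varepsilon/\kappa) \tag{4}$$

in the slow limit, for every criterion, every $x^0$ and every admissible $\varepsilon$. When (4) holds with $\kappa=1$, superiorization is exact in the limit.

### C. An angle condition that bounds the price

Consider the following condition, in which the criterion plays no part:

$$\kappa\,\mathcal Pr(z)\le\mathcal Pr(y)\quad\Longrightarrow\quad\langle\mathbf Py-y,\,z-y\rangle\ge0. \tag{5}$$

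It says that a step of the algorithm never points away from a point that is $\kappa$ times more compatible.

Theorem 1 of the Appendix states that **condition (5) implies the guarantee (4).** The reason is that a slow run stays near points at which the steering step and the step of $\mathbf P$ cancel. At such a point $\mathbf Py-y$ is a multiple of a subgradient of $\phi$.

### D. The exact price of a projection method

Let $C_1,\dots,C_m$ be nonempty closed convex sets, which need not have a common point. A *projection method* is given by a strictly lower triangular matrix $E$ and positive numbers $c_i$. From a point $y$ it computes, for $i=1,\dots,m$,

$$y_i=y+\sum_{j<i}E_{ij}u_j,\qquad u_i=\operatorname{proj}_{C_i}(y_i)-y_i,\qquad\text{and then}\qquad\mathbf Py=y+\sum_ic_iu_i. \tag{6}$$

We require $\mathbf P$ to be averaged for every choice of the sets. This holds for the following standard methods, where $L_s$ is the $s\times s$ matrix with ones below the diagonal and zeros elsewhere.

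1. *Sequential*, with relaxation $\omega\in(0,2)$: $E=\omega L_m$ and $c_i=\omega$. For hyperplanes and $\omega=1$ this is ART.
2. *String-averaging*, with disjoint strings: $E$ is the direct sum of the matrices $L_s$ of the strings, and $c_i$ is the weight of the string that contains $i$.
3. *Block-iterative*, with disjoint blocks: the $c_i$ add up to one in each block, $E_{ij}=c_j$ if $j$ is in an earlier block than $i$, and $E_{ij}=0$ otherwise. The algorithm $\mathbf R$ of [1] has this form, with the nonnegative orthant as its last block.

For positive weights $w_i$, let

$$\mathcal Pr(x)=\Big(\sum_iw_i\operatorname{dist}(x,C_i)^2\Big)^{1/2}. \tag{7}$$

The residual of a linear system is the case in which the $w_i$ are the squared norms of the rows. Define

$$M_{ij}=\frac{\sqrt{w_iw_j}}{c_j}(I+E)_{ij},\qquad\chi(M)=\min_{\xi\ne0}\frac{\langle\xi,M\xi\rangle}{\|\xi\|\,\|M\xi\|}. \tag{8}$$

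The number $\chi(M)$ is the cosine of Gustafson's operator angle [14], the largest angle through which $M$ turns a vector.

Our main result, Theorem 2, is that **the worst-case price of the method, over all dimensions and all families of convex sets, is exactly $1/\chi(M)$.** In particular, superiorization is exact for all problems if and only if $E=0$ and the $c_i$ are proportional to the $w_i$.

Take $w_i=c_i$. Let $s$ be the number of sets of the unrelaxed sequential method, the length of the longest string, or the number of blocks. Then

$$\frac1{\sin\frac\pi{2s}}\le\frac1{\chi(M)}\le\frac1{\sin\frac\pi{2s+1}}. \tag{9}$$

The price is therefore about $2/\pi$ times the number of sequential stages. Under-relaxation lowers it: for the sequential method with $\omega m<1$ it is at most $(1-\omega^2m^2)^{-1/2}$.

For a given linear system more can be said. Normalize the rows of its matrix $A$, let $G=AA^T$, and form $M_G$ as in (8) with $E_{ij}G_{ij}$ in place of $E_{ij}$. If $\chi(M_G)>0$, the price is at most $1/\chi(M_G)$, with equality when the rows are independent.

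For ART with unit weights, the symmetric part of $M_G$ is $(I+G)/2$. Oswald's inequality $\|M_G-I\|\le\frac12\lfloor\log_22m\rfloor\|G\|$ (see [15]) then bounds the price by $2\|M_G\|\le2+\lfloor\log_22m\rfloor\|A\|^2$.

These results also bear on reconstruction. Let $z$ be the true image, assumed not to be a global minimizer of $\phi$, and choose $\varepsilon>\mathcal Pr(z)/\chi(M)$. Theorem 2 shows that $\varepsilon$ is admissible. Moving $z$ slightly toward a minimizer of $\phi$ shows that $\phi^*(\chi(M)\varepsilon)<\phi(z)$. Every sufficiently slow run therefore returns an $\varepsilon$-compatible image with $\phi(y_\varepsilon)<\phi(z)$. Stability theorems that use only these two properties of a constrained minimizer, such as that of [16], apply to this image.

### E. Information on the number of iterations

Let $\mathbf P$ be one sweep of ART for a system $Ax=b$ with unit rows. Write $Q$ for its linear part and $\Pi$ for the orthogonal projection onto the row space. Then $Q$ commutes with $\Pi$ and is the identity on the null space of $A$, and $\rho=\|Q\Pi\|<1$.

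We now allow three ways of obtaining $y^k$ from $x^k$, each with a step size $\beta_k=\beta_0a^k$ and an associated constant $\sigma$. In (b) and (c), $\phi$ is $\Lambda$-Lipschitz.

- (a) $y^k$ minimizes $\phi$ on the ball of radius $\beta_k$ about $x^k$. Here $\sigma=0$.
- (b) $y^k=\mathbf S_{\beta_k/\Lambda}x^k$. Here $\sigma=\Lambda/2$.
- (c) $y^k=x^k-\beta_kg/\|g\|$ for a subgradient $g$ at $x^k$, and $y^k=x^k$ if $g=0$. Here $\sigma=2\Lambda$.

Suppose that the true image satisfies $\|b-Az\|\le\eta$, where $\eta>0$. Let $\Gamma\ge1$ be such that

$$\phi(x)\le\phi(z)+\sigma\eta\ \text{ and }\ \|\Pi(x-z)\|\le\eta\quad\Longrightarrow\quad\|x-z\|\le\Gamma\eta. \tag{10}$$

Such a $\Gamma$ exists for every criterion. It measures how well the criterion and the data together determine $z$.

Theorem 3 states that, **for a suitable $a$, the error falls to $5\Gamma\eta/(1-\rho)$ within $34\Gamma^2(1-\rho)^{-2}\ln(\beta_0/2\eta)$ sweeps.** The use of geometric steps to obtain a linear rate goes back to Shor and Goffin; see [17]. Rule (a) and its distance inequality are from [18], and a perturbed form of that rule is studied in [19].

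## III. AN ILLUSTRATIVE EXAMPLE

### A. A block-iterative algorithm for tomography

The experiment of [1] uses $485\times485$ pixels and 60 views, with lines two pixel widths apart. Take one block per view with equal $c_i$ inside each block, let $w_i=c_i$, and omit the nonnegativity step.

No two lines of a view meet the same pixel, so the rows within a block are orthogonal. Every view has at least 242 lines that meet the image. Hence each block of $M_G-I$ below the diagonal has norm at most $1/242$, the other blocks vanish, and $\|M_G-I\|\le59/242<1/4$.

By (14) below, the price is at most $4/\sqrt{15}<1.04$. In this geometry, slow proximal superiorization is within four percent of the optimal trade-off for the weighted residual, for all data and all criteria.

### B. ART with the efficient ordering

For unrelaxed ART we use a series expansion model. Images are polynomials of degree less than $D$ on the unit disk, with the $L^2$ inner product. There are $W=2^p\ge2$ views, at the angles $\pi j/W$. Each consists of $D$ parallel lines, at the offsets $\cos(i\pi/(D+1))$, $1\le i\le D$. The rows are normalized.

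The views are taken in bit-reversed order, which for these $W$ is the efficient ordering of Herman and Meyer [20]. The degree-by-degree analysis of such a model is due to Hamaker and Solmon [21]. For randomly chosen rows, a rate independent of $W$ follows in expectation from [22]. Our theory requires a fixed operator, and Theorem 4 shows that **for this ordering $\rho\le1/2$, for all $W$ and $D$.**

Let $F$ be the set of fixed points of ART, which is the solution set when the data are consistent, and take $\mathcal Pr(x)=\operatorname{dist}(x,F)$. Theorem 4 also shows that the price is then at most $2/\sqrt3<1.16$.

### C. Comparison with MAP methods

In this model the nonzero eigenvalues of $A^TA$ lie in $[1/2,W]$. An exact minimizer $x^*$ of $\phi$ subject to $\|b-Ax\|\le\eta$ therefore has $\|\Pi(x^*-z)\|\le2\sqrt2\,\eta$. By (10) and convexity, its error is at most $2\sqrt2\,\Gamma\eta$. Superiorized ART attains the bound $10\,\Gamma\eta$ within $136\,\Gamma^2\ln(\beta_0/2\eta)$ sweeps.

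Now let $D=W$ and let the data be exact. Then $\Pi=I$ and we may take $\Gamma=1$. Starting from zero, any fixed relative accuracy is reached in a number of sweeps that does not depend on $W$.

A sweep costs about as much as one projection and one backprojection, which is also the cost of a gradient in a MAP method. Theorem 5 shows that, for some images, **accelerated proximal gradient methods with the standard step size need at least of the order of $W^{1/2}$ iterations, and Krylov methods need at least of the order of $W^{1/3}$.** The first bound covers total variation. The second covers conjugate gradients for MAP estimation with a white Gaussian prior.

## IV. DISCUSSION AND CONCLUSIONS

For projection methods, the hope expressed in [1] holds in a precise form. A slow proximal superiorized run is as good as exact minimization under a tolerance that is smaller by a computable factor, and that factor cannot be improved.

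The lower bound is not peculiar to proximal steps. The extremal criterion in Theorem 2 can be taken affine on an arbitrarily large ball, and there every steering rule that follows the negative gradient has the same stationary points.

The results have limits. The sharp guarantee concerns proximal steering in the slow limit. Normalized subgradient steps are covered by the weaker guarantee of Theorem 3, and without the acceptance test of [1]. The bound $\rho\le1/2$ is proved for polynomial basis functions, whereas Theorems 1–3 hold for any basis. Finally, the comparison of speeds is asymptotic in $W$ and does not include preconditioned or ordered-subsets MAP methods.

## APPENDIX

### Outputs of slow runs

**Theorem 1.** Let $\mathbf P$ be averaged with a fixed point, let $\phi$ be a criterion and let $\varepsilon$ be admissible. Then every run (3) has an output, and the outputs of all runs from $x^0$ lie in one bounded set. Every limit point $y$ of outputs in the slow limit either minimizes $\phi$ on $\mathbb R^J$ or satisfies

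$$\mathcal Pr(y)=\varepsilon,\qquad\mathbf Py-y\in\tau\,\partial\phi(y)\ \text{ for some }\tau>0. \tag{11}$$

Consequently, (5) implies (4).

**Proof.** Let $q$ be a fixed point of $\mathbf P$. Choose a closed ball $B$ about $q$, of radius $R$, that contains $x^0$ and $\{\phi\le\phi(q)\}$. Clearly $\mathbf PB\subseteq B$.

Let $x\in B$ and $y=\mathbf S_\tau x$, so that $x-y=\tau g$ with $g\in\partial\phi(y)$. If $\phi(y)\le\phi(q)$, then $y\in B$. Otherwise $\langle x-y,q-y\rangle\le0$, which gives $\|y-q\|\le\|x-q\|$. So $\mathbf S_\tau B\subseteq B$, and all iterates lie in $B$.

Let $\Lambda>0$ bound the subgradients of $\phi$ on $B$. For $\tau'\ge0$ we have $y=\mathbf S_{\tau'}(y+\tau'g)$. Proximal maps satisfy (1) with $\nu=1$, so

$$\|\mathbf S_\tau x-\mathbf S_{\tau'}x\|\le\Lambda|\tau-\tau'|\qquad(x\in B). \tag{12}$$

The operator $T=\mathbf S_\tau\mathbf P$ satisfies (1) with $\nu'=\nu/(1+\nu)$, and by Brouwer's theorem it has a fixed point in $B$. Summing (1) with respect to that point gives $\nu'\sum_{i\ge1}\|T^iv-T^{i-1}v\|^2\le4R^2$ for $v\in B$. The terms are nonincreasing, so $\|T^nv-T^{n-1}v\|\le2R/\sqrt{\nu'n}$.

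For $k\ge n$, apply this with $\tau=\tau_k$ and $v=y^{k-n}$. By (12) and induction, $\|y^{k-n+i}-T^iv\|\le i\Lambda(\tau_{k-n}-\tau_k)$ for $0\le i\le n$. Hence

$$\|y^k-y^{k-1}\|\le\frac{2R}{\sqrt{\nu'n}}+2n\Lambda(\tau_{k-n}-\tau_k)\qquad(k\ge n\ge1). \tag{13}$$

In a single run, (13) shows that $y^k-y^{k-1}\to0$. Also $\|y^k-\mathbf Py^{k-1}\|\le\Lambda\tau_k\to0$. The limit points of the run are thus fixed points of $\mathbf P$. Since $\varepsilon$ is admissible, the output exists.

Now take a sequence of runs in the slow limit, with output indices $K$, such that $y^K\to y$. Passing to a subsequence, assume that $\tau_K\to\tau\in[0,\infty]$. If $\tau=\infty$, the subgradients $(x^K-y^K)/\tau_K$ tend to zero, and $y$ minimizes $\phi$.

Suppose that $\tau<\infty$. The inequality $\tau_0-\tau_K\le K(1-a)\tau_0$ forces $K\to\infty$. For each fixed $n$ we have $\tau_{K-n}-\tau_K\le n(1-a)\tau_0\to0$, so (13) gives $y^{K-1}\to y$. From $\mathcal Pr(y^{K-1})>\varepsilon\ge\mathcal Pr(y^K)$ we get $\mathcal Pr(y)=\varepsilon$. By (12), $y=\mathbf S_\tau\mathbf Py$. Admissibility excludes $\tau=0$, and (11) follows.

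Finally, assume (5) and let $\mathcal Pr(z)\le\varepsilon/\kappa$. If (11) holds, then $\tau(\phi(z)-\phi(y))\ge\langle\mathbf Py-y,z-y\rangle\ge0$. So $\phi(y)\le\phi(z)$ in both cases, which proves (4). $\square$

### The price of a projection method

We read $1/\chi$ as $+\infty$ when $\chi\le0$.

**Theorem 2.** Consider a projection method (6) with the proximity function (7).

1. For hyperplanes with unit normals and Gram matrix $G$, the price is at most $1/\chi(M_G)$. Equality holds if the normals are linearly independent.
2. The supremum of the price, over all $J$ and all families of nonempty closed convex sets for which $\mathbf P$ has a fixed point, equals $1/\chi(M)$. If $\chi(M)>0$, every fixed point $y$ satisfies $\chi(M)\mathcal Pr(y)\le\inf\mathcal Pr$.
3. For the three standard methods with $w_i=c_i$, the bounds (9) hold, with $\omega=1$ in the sequential case. For the sequential method with $\omega m<1$, the price is at most $(1-\omega^2m^2)^{-1/2}$.

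**Proof.** We first recall Gustafson's min-max relation [14]. If $\|\xi-tM\xi\|\le\theta\|\xi\|$ with $t>0$ and $\theta<1$, the angle between $\xi$ and $M\xi$ is at most $\arcsin\theta$. Thus

$$\|I-tM\|\le\theta<1\quad\Longrightarrow\quad\chi(M)\ge\sqrt{1-\theta^2}. \tag{14}$$

Conversely, let $\chi(M)>0$. Then $\theta=\min_t\|I-tM\|$ is less than one and is attained at some $t>0$. Consider the quadratic form $\langle M\xi,\xi-tM\xi\rangle$ on the subspace where $\|\xi-tM\xi\|=\theta\|\xi\|$. It cannot be definite, since a small change of $t$ would then lower the norm. So it vanishes at some $\xi\ne0$ in that subspace, and the angle between this $\xi$ and $M\xi$ is $\arcsin\theta$. Hence $\chi(M)=\sqrt{1-\theta^2}$.

The norm of $I-tM$ is unchanged when it acts on $m$-tuples of vectors. It follows that, when $\chi(M)>0$,

$$\langle\xi,M\xi\rangle\ge\chi(M)\,\|\xi\|\,\|M\xi\|\qquad\text{for all }\xi\in(\mathbb R^J)^m. \tag{15}$$

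*Part 1.* Let $C_i=\{x:\langle a^i,x\rangle=b_i\}$ and put $r_i(x)=\sqrt{w_i}\,(b_i-\langle a^i,x\rangle)$, so that $\mathcal Pr=\|r\|$. In (6) we have $u_i=\mu_ia^i$, where

$$\mu_i+\sum_{j<i}E_{ij}G_{ij}\mu_j=b_i-\langle a^i,y\rangle.$$

With $\xi_i=c_i\mu_i/\sqrt{w_i}$, this gives

$$r(y)=M_G\xi,\qquad\mathbf Py-y=\sum_i\sqrt{w_i}\,\xi_ia^i. \tag{16}$$

Therefore

$$\langle\mathbf Py-y,z-y\rangle=\langle\xi,r(y)-r(z)\rangle\ge\|\xi\|\big(\chi(M_G)\mathcal Pr(y)-\mathcal Pr(z)\big).$$

Theorem 1 now gives the upper bound.

Suppose that the normals are independent, with span $V$. Then $r$ maps $V$ onto $\mathbb R^m$. By (16) the fixed points are the zeros of $r$, so every $\varepsilon>0$ is admissible. Let $\zeta$ be a unit vector at which $\chi(M_G)$ is attained. For any $C\ge3\varepsilon$, define the criterion

$$\phi(x)=\max\{-\langle\zeta,r(x)\rangle,\ \|r(x)\|-C\}+\operatorname{dist}(x,V).$$

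The maximum equals its first entry wherever $\|r\|<C/2$. Hence $\phi^*(\eta)=-\eta$ for $0\le\eta<C/2$, and no $\varepsilon$-compatible point minimizes $\phi$.

Every limit point $y$ of outputs thus satisfies (11). Comparing components in $V$ by means of (16), we obtain $\xi=\tau\zeta$. So $r(y)=\varepsilon M_G\zeta/\|M_G\zeta\|$, and $\phi(y)\ge-\chi(M_G)\varepsilon$. Inequality (4) therefore requires $\chi(M_G)\ge1/\kappa$.

*Part 2.* Assume first that $\chi(M)>0$. Put $p_i=y_i+u_i\in C_i$ and $\xi_i=c_iu_i/\sqrt{w_i}$. Then $(M\xi)_i=\sqrt{w_i}\,(p_i-y)$, so $\mathcal Pr(y)\le\|M\xi\|$.

Given $z$, let $z_i$ be its projection onto $C_i$. Since $p_i$ is the projection of $y_i$, we have $\langle u_i,z_i-p_i\rangle\ge0$. Using (15),

$$\begin{aligned}
\langle\mathbf Py-y,z-y\rangle&\ge\sum_ic_i\langle u_i,p_i-y\rangle+\sum_ic_i\langle u_i,z-z_i\rangle\\
&\ge\langle\xi,M\xi\rangle-\|\xi\|\,\mathcal Pr(z)\\
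&\ge\|\xi\|\big(\chi(M)\mathcal Pr(y)-\mathcal Pr(z)\big).
\end{aligned}$$

This proves (5) with $\kappa=1/\chi(M)$. It also proves the claim about fixed points, because $\xi=0$ implies $\mathcal Pr(y)=0$.

For the lower bound, with no assumption on $\chi(M)$, we use the nearly parallel hyperplanes familiar from worst-case analyses of cyclic methods [23]. For $0<\delta<1$, the matrix with unit diagonal and all other entries $1-\delta$ is positive definite. It is therefore the Gram matrix $G$ of $m$ independent unit vectors in $\mathbb R^m$. By part 1 the price is $1/\chi(M_G)$. As $\delta\to0$ we have $M_G\to M$, and $\chi$ is continuous on invertible matrices. So the price tends to $1/\chi(M)$.

*Part 3.* For the unrelaxed sequential and string-averaging methods, $M$ is a direct sum of matrices $I+L_n$, the largest having $n=s$. For the block-iterative method, $M=I+UL_sU^T$, where each column of $U$ has the entries $\sqrt{c_i}$ on one block and zeros elsewhere. These columns are orthonormal, so $M$ is orthogonally similar to such a direct sum.

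We have $\chi(M)=\chi(M^{-1})$ and $(I+L_n)^{-1}=I-Z$, where $Z$ is the lower shift. The singular values of $I+Z$ are $2\cos\frac{j\pi}{2n+1}$, $1\le j\le n$. So $\|I-\frac12M^{-1}\|=\cos\frac\pi{2s+1}$, and (14) gives the upper bound in (9).

The lower bound is trivial for $s=1$. For $s\ge2$, take $\xi_i=\sin(i\pi/s)$, $1\le i\le s$, in the largest summand. Then $\|(I-Z)\xi\|=2\sin\frac\pi{2s}\,\|\xi\|$. Since $\xi_s=0$, also $\langle\xi,(I-Z)\xi\rangle=\frac12\|(I-Z)\xi\|^2$. Hence $\chi(M)\le\sin\frac\pi{2s}$.

In the relaxed sequential case, $\|M-I\|=\omega\|L_m\|\le\omega m$, and (14) applies. $\square$

### A linear rate down to the noise level

**Theorem 3.** In the setting of Subsection II E, put $\gamma=1/(1-\rho)$. Choose

$$\beta_0\ge\max\{2\eta,\|x^0-z\|\},\qquad a^{-2}=1+\frac1{16\gamma^2\Gamma^2}.$$

Let $K$ be the last index with $\beta_K\ge2\eta$. For each of the rules (a)–(c), $\|y^k-z\|\le2\gamma\Gamma\beta_k$ for all $k\le K$. In particular,

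$$\|y^K-z\|\le5\gamma\Gamma\eta,\qquad K\le34\gamma^2\Gamma^2\ln\frac{\beta_0}{2\eta}.$$

**Proof.** Each rule moves from $x$ to a point $y$ with $\|y-x\|\le\beta$. We claim that

$$\phi(y)>\phi(z)+\sigma\beta\quad\Longrightarrow\quad\|y-z\|^2\le\|x-z\|^2-\beta^2. \tag{17}$$

For (a), the points $y+t(z-y)$, $0<t\le1$, have smaller criterion values than $y$, so they lie outside the ball. Hence $\|y-x\|=\beta$ and $\langle y-x,z-y\rangle\ge0$, which gives (17). For (b), use $\|y-z\|^2\le\|x-z\|^2-2(\beta/\Lambda)(\phi(y)-\phi(z))$. For (c), the hypothesis gives $\phi(x)-\phi(z)>\Lambda\beta$. So $g\ne0$ and $\langle g,x-z\rangle\ge\beta\|g\|$, and (17) follows by expanding the square.

Projection onto the $i$th hyperplane increases the squared distance to $z$ by at most $(b_i-\langle a^i,z\rangle)^2$. Therefore

$$\|\mathbf Py-z\|^2\le\|y-z\|^2+\eta^2. \tag{18}$$

In particular $\|\mathbf Pz-z\|\le\eta$. For $1\le k\le K$, the numbers $t_k=\|\Pi(y^k-z)\|$ thus satisfy

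$$t_k\le\rho t_{k-1}+\eta+\beta_k\le\rho t_{k-1}+\tfrac32\beta_k.$$

Since $t_0\le2\beta_0$ and $a^{-1}-1\le1/(4\gamma)$, induction gives $t_k\le2\gamma\beta_k$.

By convexity, (10) remains true with $\eta$ replaced by any $\eta'\ge\eta$: apply it to $z+(\eta/\eta')(x-z)$.

We now prove the error bound by induction. It holds for $k=0$. If $\phi(y^k)\le\phi(z)+\sigma\beta_k$, it follows from (10) with $\eta'=2\gamma\beta_k$. Otherwise (17), (18) and the induction hypothesis give

$$\|y^k-z\|^2\le\Big(\frac{4\gamma^2\Gamma^2}{a^2}+\frac14-1\Big)\beta_k^2\le4\gamma^2\Gamma^2\beta_k^2.$$

The last two assertions follow from $\beta_K<2\eta/a\le2\eta\sqrt{17/16}$ and $\ln(1/a)\ge1/(34\gamma^2\Gamma^2)$. $\square$

### The price of ART in the polynomial model

**Theorem 4.** In the model of Subsection III B, $\rho\le1/2$, and the price for $\mathcal Pr=\operatorname{dist}(\cdot,F)$ is at most $2/\sqrt3$. On the orthogonal polynomials of degree $d-1$, the operator $A^TA$ equals $(W/d)I$ if $d\le W$. If $d>W$, its nonzero eigenvalues there lie in $[1/2,2]$.

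**Proof.** Give the disk area one. Let $H_n$ be the space of polynomials of degree $n$ that are orthogonal to all lower degrees. It has dimension $d=n+1$. Let $U_n$ be the Chebyshev polynomial of the second kind, and put $f_{n,\theta}(x)=U_n(x_1\cos\theta+x_2\sin\theta)$. We use the classical facts [21, 24] that these functions span $H_n$ and that

$$\langle f_{n,\theta},f_{n,\theta'}\rangle=\frac{\sin d(\theta-\theta')}{d\sin(\theta-\theta')}.$$

The mean of an image along the line with angle $\theta$ and offset $t$ is its inner product with $\sum_{n<D}U_n(t)f_{n,\theta}$. For the chosen offsets these $D$ vectors are orthogonal, by the orthogonality of the discrete sine transform. The linear part of processing one view is therefore, on each $H_n$, the projection onto the orthogonal complement of $f_{n,\theta}$.

Fix $d$. The formula for the inner products identifies the complexification of $H_n$ isometrically with $\mathbb C^d$. Up to a phase, $f_{n,\pi t}$ becomes

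$$e(t)=d^{-1/2}\big(e^{2\pi ikt}\big)_{k=0}^{d-1}.$$

If $t$ runs through $h$ equally spaced points modulo one, then $\sum e(t)e(t)^*$ is block diagonal with respect to the residue classes of $k$ modulo $h$. On a class with $q\ge1$ elements it has rank one, with eigenvalue $hq/d$. Here $q$ is $\lfloor d/h\rfloor$ or $\lceil d/h\rceil$. Taking $h=W$ proves the statements about $A^TA$.

For $h$ a power of two, cut the sweep into consecutive *segments* of $h$ views. In bit-reversed order the values of $t$ in a segment are equally spaced, and the two halves of a segment interlace. Let $\rho_h$ be the largest norm of the product of the projections of such a segment, restricted to the span of its vectors $e(t)$. Then $\rho_1=0$.

Consider a segment of length $2h$, whose halves have spans $V_1,V_2$ and products $Q_1,Q_2$. Both spans split over the residue classes modulo $h$. After a diagonal unitary change of coordinates, their parts in a class of size $q$ are the lines through $(1,1,1,\dots)$ and $(1,-1,1,\dots)$. The cosine $c$ between these lines is $0$ for even $q$ and $1/q$ for odd $q$.

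Suppose that $\rho_h\le r$, where $0<r<1$. Let $D_i$ be multiplication by $r$ on $V_i$ and the identity on $V_i^\perp$. Then $Q_i=D_iN_i=N_iD_i$, where $\|N_i\|\le1$ and $N_i$ leaves $V_1+V_2$ invariant. On that space, $\|Q_2Q_1\|\le\|D_2D_1\|$.

On a class with $q=1$, the operator $D_2D_1$ is multiplication by $r^2$. For $q\ge2$ it acts on a plane, with determinant $r^2$ and squared Frobenius norm $2r^2+(1-r^2)^2c^2$. Its singular values there have product $r^2$ and difference $(1-r^2)c$. Its norm on the plane is therefore at most $r'>0$ provided that

$$r'\big(r'-(1-r^2)c\big)\ge r^2. \tag{19}$$

We apply (19) four times. The cases $h=1$ are trivial.

- If $d\ge2^jh$ with $j\ge0$, then $\rho_h\le\frac23\,2^{-j}$. This follows by induction on $h$, because the halves allow $r=\frac13\,2^{-j}$ and have $c\le\frac12\,2^{-j}$.
- If $d\ge2h$, then $\rho_h\le\frac3{10}$. The halves allow $r=\frac16$, and $q\ge4$ gives $c\le\frac15$.
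- If $d\ge h$, then $\rho_h\le\frac12$. The halves allow $r=\frac3{10}$, and $q\ge2$ gives $c\le\frac13$. Indeed, $\frac14-\frac{0.91}6>0.09$.
- If $h/2<d<h$, then $\rho_h\le\frac12$. The halves allow $r=\frac12$, and $q\in\{1,2\}$, so $c=0$ on every plane.

If $d\ge W$, the third case applies to the whole sweep. If $d<W$, let $h$ be the least power of two with $h\ge d$. The first segment of length $h$ spans $\mathbb C^d$, its product has norm at most $1/2$, and the later projections cannot increase the norm. Hence $\rho\le1/2$.

Since $\rho<1$ and $\mathbf P$ preserves the row space, $\mathbf P$ has a fixed point $\hat x$, and $F=\hat x+\ker A$. Put $v=\Pi(y-\hat x)$ and $v'=\Pi(z-\hat x)$. As $\|Qv\|\le\frac12\|v\|$, the angle between $v$ and $(I-Q)v$ is at most $\pi/6$. So

$$\langle\mathbf Py-y,z-y\rangle=\langle(I-Q)v,v-v'\rangle\ge\|(I-Q)v\|\Big(\tfrac{\sqrt3}2\|v\|-\|v'\|\Big).$$

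This gives (5) with $\kappa=2/\sqrt3$. $\square$

### Lower bounds for MAP iterations

**Theorem 5.** In the same model, let $D=W$ and $b=Az$.

1. Let $\phi$ be convex and minimal at $0$, and let $\lambda\ge0$, $0<t\le1/\|A\|^2$ and $0\le\alpha_k\le1$. Starting from $x^{-1}=x^0=0$, set
$$v^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=\mathbf S_{t\lambda}\big(v^k-tA^T(Av^k-b)\big).$$
For $z\in H_{W-1}$ we have $\|x^k-z\|\ge(1-k/\sqrt W)\|z\|$.
2. If $2\le k\le W^{1/3}$, there is a $z\ne0$ such that $\|x-z\|>\|z\|/12$ for every $x$ in the span of $(A^TA)^jA^Tb$, $0\le j<k$.

**Proof.** *Part 1.* Put $\Phi(x)=\frac12\|Ax-b\|^2+\lambda(\phi(x)-\phi(0))\ge0$. The proximal gradient inequality [25, Lemma 2.3] gives

$$\Phi(x^{k+1})+\frac{\|x^{k+1}-x^k\|^2}{2t}\le\Phi(x^k)+\frac{\|v^k-x^k\|^2}{2t}.$$

Since $\|v^k-x^k\|\le\|x^k-x^{k-1}\|$, the left side never exceeds $\Phi(0)=\frac12\|b\|^2$. By Theorem 4, $\|b\|=\|z\|$ and $\|A\|^2=W$. Each step therefore has length at most $\|z\|/\sqrt W$.

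*Part 2.* Define $d_0=W$ and

$$d_j=\Big\lfloor d_{j-1}\frac{1+(j-1)^2}{1+j^2}\Big\rfloor\qquad(1\le j\le k).$$

Then $(1+k^2)d_k\ge W-\sum_{j=1}^k(1+j^2)>W-k^3\ge0$, so all the $d_j$ are positive. The numbers $\lambda_j=W/d_j$ are eigenvalues of $A^TA$, and $\lambda_i/\lambda_j\ge(1+i^2)/(1+j^2)$ for $i>j$.

Let $l_j=\prod_{i\ne j}|1-\lambda_j/\lambda_i|^{-1}$ be the absolute values at $0$ of the Lagrange basis polynomials for these nodes. The ratio bounds give

$$l_j\le\prod_{i\ne j}\frac{1+i^2}{|i^2-j^2|}.$$

The product of the denominators is $(k!)^2$ for $j=0$. For $j\ge1$ it is $\frac12(k-j)!\,(k+j)!\ge\frac12(k!)^2$. Since $\prod_{i\ge1}(1+i^{-2})=\sinh\pi/\pi$,

$$l:=\sum_jl_j\le\frac{\sinh\pi}\pi\Big(1+\sum_{j\ge1}\frac2{1+j^2}\Big)=\cosh\pi<12.$$

Choose unit eigenvectors $e_j$ for the $\lambda_j$ and let $z=\sum_j\sqrt{l_j}\,e_j$, so that $\|z\|^2=l$. Every $x$ in the stated span has $z-x=p(A^TA)z$ for a polynomial $p$ of degree at most $k$ with $p(0)=1$. Lagrange interpolation and the Cauchy–Schwarz inequality give

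$$1\le\sum_jl_j|p(\lambda_j)|\le\sqrt l\,\|z-x\|.$$

Hence $\|z-x\|\ge\|z\|/l>\|z\|/12$. $\square$
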